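# Functional Additive Models With a Continuum of Components: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The direct additive model for a functional predictor has one nonparametric component for each time point. It thus has uncountably many components, and neighboring covariates are almost perfectly dependent. We determine its minimax prediction risk, including the constant. The components have Sobolev smoothness $s$ and need not vary regularly in time. The predictor need not be Gaussian or have independent principal component scores. For differentiable curves the risk is asymptotic to an explicit multiple of $n^{-(2s+1)/(2s+3)}$, and the law of the curve enters only through Rényi entropies of its position and velocity. For rough curves the same formula holds with another exponent and a generalized velocity, which is Cauchy distributed for Brownian motion. These results hold below an explicit critical value of $s$, above which the model is estimable at the rate of the functional linear model. The main step is a Weyl law for an additive kernel on path space. The exact risk is attained adaptively and without backfitting. We also show that the risk of an ordinary additive model in $d$ values of a curve grows with $d$ up to an explicit threshold and then saturates.

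KEY WORDS: Additive Model, Eigenvalue Asymptotics, Functional Regression, Pinsker Constant, Principal Components, Stochastic Processes.

## 1. INTRODUCTION

Regression on a random curve requires structural assumptions, since unstructured models generally do not admit polynomial rates of convergence (Mas, 2012). For the functional linear model the optimal rates are well understood (Hall and Horowitz, 2007; Cai and Yuan, 2012). With vector predictors, the usual step beyond linearity is the additive model. Stone (1985) showed that finitely many components of smoothness $s$ can be estimated at the univariate rate $n^{-2s/(2s+1)}$, and Horowitz et al. (2006) obtained exact constants. Recent work includes asymptotic equivalence to white noise (Jirak et al., 2026) and rates for a growing number of covariates whose joint density is uniformly bounded above and below (Ferrere et al., 2026).

Müller and Yao (2008) pointed out the obstacle to transferring this model to curves: the covariates would be all the values $X(t)$, and there are uncountably many. They assumed additivity in the functional principal component (FPC) scores instead. For independent scores they obtained consistent estimates without backfitting. The direct model was later taken up by Müller et al. (2013) and McLean et al. (2014), who required the components to form a smooth surface in time and level. The closest result to ours is due to Wang and Ruppert (2015). Under a kurtosis condition, they showed that the optimal rate is $n^{-2r/(2r+1)}$ if the eigenvalues of a certain operator decay like $k^{-2r}$. This decay is a hypothesis of their theorem. How it depends on the components and on the predictor process was left undetermined.

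We compute these eigenvalues to first order for a broad class of processes, and deduce the exact minimax risk. To our knowledge this is the first sharp risk bound for a continuum of additive components. For differentiable curves, the model turns out to be as difficult as a regression on two covariates with smoothness $s+1/2$. For twice differentiable components the rate is $n^{-5/7}$, whether the process has two FPC scores or infinitely many. Requiring the same smoothness in time does not improve this rate.

Several ingredients are classical. The shrinkage weights and least favorable priors are those of Pinsker (1980), adapted to regression by Nussbaum (1985) and Speckman (1985). Our scores are kernel principal components (Schölkopf et al., 1998). Counting eigenvalues by phase space volume goes back, for integral operators on Euclidean domains, to Widom (1963) and Birman and Solomyak (1970), and Lemma 2 is a variant of a theorem of Kac et al. (1953). The gain of half a derivative is familiar from Radon transforms over smooth finite-dimensional families of curves (Guillemin and Sternberg, 1977; Johnstone and Silverman, 1990). The new step is a phase space calculation for a possibly rough, infinite-dimensional family of random curves, based on its bivariate distributions.

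Section 2 introduces the model, Section 3 its eigenrepresentation and Section 4 the estimator. The results are in Section 5, followed by examples in Section 6 and remarks in Section 7. The Appendix lists the assumptions, and the Supplement contains all proofs.

## 2. ADDITIVE MODELING IN THE TIME DOMAIN

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Here $X$ is a continuous process on $[0,1]$ with law $P$, and $Y=F(X)+e$, where $e\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. For a probability measure $\nu$ on $[0,1]$, consider

$$F(X)=\mu+\int g_t\{X(t)\}\,\nu(dt),\qquad g_t(x)=\beta(t)x+f_t(x).\tag{1}$$

Unless stated otherwise $\nu$ is Lebesgue measure, and it is then dropped from the notation. If $\nu=\nu_d$ is uniform on the points $t_j=(j-1/2)/d$, $j=1,\dots,d$, then (1) is an ordinary additive model in $d$ covariates. The case $f_t\equiv0$ is the functional linear model.

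For $s>1/2$, let $\|f\|_s^2=(2\pi)^{-1}\int(1+\omega^2)^s|\hat f(\omega)|^2d\omega$, where $\hat f(\omega)=\int e^{i\omega x}f(x)dx$. The class $\mathcal F_\nu(s,L)$ consists of all functionals (1) with

$$\mu^2+\int\{\beta(t)^2+\|f_t\|_s^2\}\,\nu(dt)\le L^2.\tag{2}$$

Only measurability is required in $t$. The minimax prediction risk is

$$\mathcal R_n(\mathcal F)=\inf_{\hat F}\sup_{F\in\mathcal F}E\|\hat F-F\|^2_{L^2(P)}.$$

The law $P$ is fixed, and the estimators in the infimum may depend on it. Our lower bounds therefore hold for each individual predictor process.

## 3. EIGENREPRESENTATION AND VELOCITY

Define

$$K_s(X,\tilde X)=1+\int_0^1\big[X(t)\tilde X(t)+k_s\{X(t)-\tilde X(t)\}\big]dt,\qquad k_s(x)=\frac1{2\pi}\int\frac{\cos\omega x}{(1+\omega^2)^s}\,d\omega.\tag{3}$$

For example, $k_2(x)=(1+|x|)e^{-|x|}/4$. Let $\rho_1\ge\rho_2\ge\dots$ be the eigenvalues of the integral operator with kernel $K_s$ on $L^2(P)$. The eigenfunctions with $\rho_k>0$ are orthogonal functionals of the form (1). In these coordinates $\mathcal F(s,L)$ is an ellipsoid with semiaxes $L\sqrt{\rho_k}$.

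Two features of $X$ determine the $\rho_k$. The first is the path smoothness $\alpha>0$, specified in (A1). We put

$$H=\min(\alpha,1),\qquad \theta=\frac{1+H}{1+2sH},\qquad s^*=\max\Big(\alpha+\frac32,\;2\alpha+\frac12\Big).\tag{4}$$

The second is the joint density $p_t(x,v)$ of position and velocity. If $H=1$, this is the density of $(X(t),X'(t))$. If $H<1$, the velocity $V$ is defined by (A3). Informally, for small $h$ and large $\omega$, the conditional mean of $\exp[i\omega\{X(t+h)-X(t)\}]$ given $X(t)$ is close to that of $\exp(ih\omega^*V)$, where

$$\omega^*=\operatorname{sgn}(\omega)|\omega|^{1/H}.$$

In both cases, set

$$A=\frac{2H}{1+H}(2\pi)^{\theta-2}\int_0^1\!\!\iint p_t(x,v)^\theta\,dx\,dv\,dt.\tag{5}$$

The logarithm of the inner double integral is $1-\theta$ times the Rényi entropy of order $\theta$ of $p_t$.

## 4. FITTING THE MODEL

Let $\hat\rho_k$ be the positive eigenvalues of the matrix $\{K_s(X_i,X_j)/n\}$, with orthonormal eigenvectors $(a_{1k},\dots,a_{nk})^T$. The estimated additive scores

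$$\hat\zeta_k(X)=(n\hat\rho_k)^{-1/2}\sum_i a_{ik}K_s(X_i,X)$$

are orthogonal in the sample. We regress $Y$ on each score separately and shrink the slopes, using a threshold $\varepsilon>0$:

$$\hat b_k=\frac{\sum_iY_i\hat\zeta_k(X_i)}{\sum_i\hat\zeta_k(X_i)^2},\qquad \hat F_{s,\varepsilon}=\sum_k\Big(1-\sqrt{\varepsilon/\hat\rho_k}\Big)_+\hat b_k\hat\zeta_k.\tag{6}$$

This estimate has the form (1). It needs one eigendecomposition, no backfitting, and no separation of eigenvalues.

For a data-driven version, fix an upper bound $\bar s$ for the smoothness and set aside $\lceil n/\log n\rceil$ observations. On the remaining data compute (6) for all multiples $s$ of $(\log n)^{-2}$ in $(1/2,\bar s]$ and all $\varepsilon\in\{1/n,2/n,\dots,1\}$. Truncate these fits and the held-out responses at $\pm n^{1/(4\bar s+6)}$. Let $\hat F^{\rm ad}$ be the truncated fit with the smallest held-out squared error.

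## 5. THEORETICAL RESULTS

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio is eventually bounded away from zero and infinity. The first result is the Weyl law.

**Theorem 1** *Under (A1)–(A3) (see Appendix) and for $1/2<s<s^*$, the constant $A$ is finite and positive, and*

$$\rho_k\sim(A/k)^{1/\theta},\qquad k\to\infty.$$

**Theorem 2** *Under the same conditions, for every $L>0$,*

$$\mathcal R_n\{\mathcal F(s,L)\}\sim\frac{1+\theta}{\theta}L^2\varepsilon_n,\qquad \varepsilon_n=\left\{\frac{\theta A\sigma^2}{(1+\theta)(1+2\theta)L^2n}\right\}^{1/(1+\theta)}.\tag{7}$$

*The maximal risk of $\hat F_{s,\varepsilon_n}$ has the same asymptotics. So does that of $\hat F^{\rm ad}$ if $s\le\bar s$, although this estimator uses none of $s,L,\sigma,\alpha$ and $P$.*

For $\alpha\ge1$ we have $s^*\ge5/2$, the eigenvalues are of order $k^{-s-1/2}$, and the risk is of order $n^{-(2s+1)/(2s+3)}$.

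Formula (7) and the optimality of $\hat F_{s,\varepsilon_n}$ also hold for functional responses. In that case $Y$, $\mu$, $\beta(t)$ and $f_t(x)$ take values in $L^2(\mathcal T)$, squares are replaced by squared norms, and $e$ is a centered Gaussian element with $E\|e\|^2=\sigma^2$.

The next theorem connects the continuum with Stone's result.

**Theorem 3** *Under the conditions of Theorem 1, let $d_n=n^{1/(2+H+2sH)}$. For every sequence of positive integers $d=d(n)$,*

$$\mathcal R_n\{\mathcal F_{\nu_d}(s,L)\}\asymp\min(d,d_n)^{(2s-1)/(2s+1)}\,n^{-2s/(2s+1)}.\tag{8}$$

*If $d/d_n\to\infty$, this risk satisfies (7), with the same constant.*

For $d\le d_n$, the right side of (8) is the order of the total risk of $d$ separate univariate problems with radius $L/d$. Additional components beyond $d_n$ cost nothing in rate. For differentiable curves and $s=2$, the threshold is $d_n=n^{1/7}$.

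Finally we compare (2) with two smaller models. Let $\lambda_k$ be the eigenvalues of the covariance operator of $X$.

**Theorem 4** *(a) Assume the conditions of Theorem 1, with $\alpha\ge1$ and integer $s$. The class of functionals $\int_0^1f\{t,X(t)\}dt$ with $\sum_{j+l\le s}\iint|\partial_t^j\partial_x^lf|^2\le L^2$ has minimax risk $\asymp n^{-(2s+1)/(2s+3)}$.*

*(b) Assume (A1), $s>s^*$, and $\lambda_k\ge ck^{-2\alpha-1}$ for some $c>0$. Then both $\mathcal F(s,L)$ and its linear submodel have minimax risk $\asymp n^{-(2\alpha+1)/(2\alpha+2)}$.*

For Sobolev surfaces and these processes, part (a) supplies the exponent left unspecified by Wang and Ruppert (2015). Part (b) shows that $s^*$ marks a true change of regime, beyond which additivity costs only a constant factor relative to linearity.

## 6. EXAMPLES

*Smooth Gaussian curves.* Let $X$ be Gaussian with continuously differentiable paths, so that (A1) holds with $\alpha=1$. Suppose that $(X(t),X'(t))$ and $(X(t),X(t'))$ are nondegenerate for all $t\ne t'$ in $(0,1)$. By continuity, the covariance matrices of the pairs in (A2) are uniformly nonsingular on compact intervals, which gives (A2). Evaluating (5),

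$$A=\frac{2s+1}{4\pi}\int_0^1\big[\det\operatorname{cov}\{X(t),X'(t)\}\big]^{(2s-1)/(4s+2)}dt.$$

*Non-Gaussian curves.* Let $X=\xi_1\phi_1+\xi_2\phi_2+X_0$ satisfy (A1) with $\alpha\ge1$. Suppose that $\xi_1,\xi_2,X_0$ are independent, and that $\xi_1,\xi_2$ have densities of bounded variation. Let $\phi_1,\phi_2$ be continuously differentiable with nonvanishing Wronskian on $(0,1)$, and let $\phi_1(t)\phi_2(t')\ne\phi_2(t)\phi_1(t')$ for $t\ne t'$ in $(0,1)$.

The pair in (A2) is then a linear image of $(\xi_1,\xi_2)$, uniformly nonsingular on compact intervals, plus an independent term. The characteristic functions of $\xi_1,\xi_2$ are $O\{(1+|a|)^{-1}\}$, so (A2) holds with $\gamma=1/4$. After rescaling time, this covers the normal and the gamma predictor processes simulated by Müller and Yao (2008).

*Rough Gaussian curves.* Let $X$ be Gaussian with Lipschitz mean and variance functions, and with nondegenerate bivariate distributions on $(0,1)$. Suppose that $\operatorname{var}\{X(t+h)-X(t)\}/|h|^{2H}\to c(t)$ uniformly, where $0<H<1$ and $c$ is positive and continuous. The covariance of $X(t)$ and $X(t+h)-X(t)$ is then $O(|h|+|h|^{2H})=o(|h|^H)$. Hence (A1)–(A3) hold with $\alpha=H$.

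The velocity is independent of the position and has the stable characteristic function $a\mapsto\exp\{-c(t)|a|^{2H}/2\}$. For Brownian motion its density is $2/\{\pi(1+4v^2)\}$. The risk is then of order $n^{-(2s+2)/(2s+5)}$ for $s<2$ and $n^{-2/3}$ for $s>2$.

## 7. CONCLUDING REMARKS

Uncountably many additive components do not cause a curse of dimension. The dependence between neighboring function values limits their effective number to $d_n$, and the local law of the increments determines the exact risk. A condition on distant time points is nevertheless needed. If $X(t+1/2)=X(t)$ and the assumptions hold on $[0,1/2]$, the integral in (3) is twice that over the half interval. Our proof then gives $2^{\theta-1}A$ in place of $A$.

The results concern the regression functional and predictor values observed without error. We do not treat recovery of the individual components, which need not be identifiable under our assumptions. The exact constant for $s\ge s^*$ also remains open.

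## APPENDIX: ASSUMPTIONS

Let $r$ be the largest integer strictly smaller than $\alpha$, and let $\|X\|_{C^r}=\max_{j\le r}\sup_t|X^{(j)}(t)|$.

**(A1)** The paths are $r$ times continuously differentiable, all moments of $\|X\|_{C^r}$ are finite, and $E|X^{(r)}(t)-X^{(r)}(t')|^4\le C|t-t'|^{4(\alpha-r)}$.

For $t\ne t'$, let $\chi_{t,t'}(a,\eta)$ be the characteristic function of the pair

$$\big(X(t),\ \{X(t')-X(t)\}/|t'-t|^H\big).$$

**(A2)** There is a $\gamma>(1-H)/(2H)$ with the following property. For every compact interval $J\subset(0,1)$, the variables $X(t)$, $t\in J$, have densities that are uniformly bounded in $L^2(\mathbb R)$, and

$$\sup_{t\ne t'\in J}\iint(1+a^2+\eta^2)^\gamma|\chi_{t,t'}(a,\eta)|^2\,da\,d\eta<\infty.$$

**(A3)** There are jointly measurable probability densities $p_t(x,v)$, with characteristic functions $\hat p_t$, such that for almost every $t$ and all $a,\eta$,

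$$\lim_{h\downarrow0}\chi_{t,t\pm h}(a,\eta)=\hat p_t(a,\pm\eta^*).$$

Note that (A1) implies $E|X(t)-X(t')|^2\le C|t-t'|^{2H}$. For $\alpha\ge1$, (A3) follows from the other two conditions. Indeed, Fatou's lemma applied to difference quotients shows that the paths are absolutely continuous with $E\int X'^2<\infty$. For almost every $t$, the limit in (A3) is therefore the characteristic function of $(X(t),\pm X'(t))$. It is square integrable by (A2), so this pair has a density.

---

# Supplement

## 1. NOTATIONS AND AUXILIARY RESULTS

Positive constants $c,C$ may change between occurrences. They never depend on $n$, $\varepsilon$, $\nu$ or the frequency $W$ introduced below. Write $\langle\omega\rangle=(1+\omega^2)^{1/2}$ and $\theta_0=1/(2\alpha+1)$. By (4), $\theta<1$, and $\theta>\theta_0$ exactly when $s<s^*$.

A *feature* is a square integrable function $\Phi=\Phi(X)$ with values in a real separable Hilbert space. Its *kernel* is $\langle\Phi(X),\Phi(\tilde X)\rangle$. The integral operator with this kernel on $L^2(P)$ and the second moment operator $E(\Phi\otimes\Phi)$ have the same nonzero eigenvalues $\rho_k$. For either operator $T$, define

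$$N(\Phi,\varepsilon)=\#\{k:\rho_k>\varepsilon\},\qquad D(\Phi,\varepsilon)=\sum_k\min(\rho_k,\varepsilon)=\min_\Pi\{\varepsilon\operatorname{rank}\Pi+\operatorname{tr}(I-\Pi)T\},$$

where $\Pi$ ranges over orthogonal projections of finite rank. We use four consequences of these formulas.

- **(D1)** $D(\Phi,\varepsilon)\le E\|\Phi\|^2$ and $D(\sqrt c\,\Phi,\varepsilon)=cD(\Phi,\varepsilon/c)$. As a function of $\varepsilon$, $D$ is concave with right derivative $N$.
- **(D2)** $D$ does not decrease when a nonnegative definite kernel is added.
- **(D3)** $D$ is countably subadditive when kernels are added, and also when second moment operators are added. For finite sums, project onto the sum of the optimal ranges. The tail of a series is controlled by (D1).
- **(D4)** $|D(\Phi,\varepsilon)^{1/2}-D(\tilde\Phi,\varepsilon)^{1/2}|^2\le E\|\Phi-\tilde\Phi\|^2$, by the triangle inequality.

For a symmetric set $\Omega\subset\mathbb R$, let $G^\Omega\in L^2(\mathbb R)$ have Fourier transform $\langle\omega\rangle^{-s}1_\Omega(\omega)$. Define the feature

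$$\Psi_\nu^\Omega(t,y)=G^\Omega\{y-X(t)\}\in L^2(\nu\otimes dy),$$

omitting $\Omega$ when $\Omega=\mathbb R$. Its kernel is additive over disjoint sets $\Omega$. Put $\Phi_\nu=(1,X,\Psi_\nu)$, with $X$ regarded as an element of $L^2(\nu)$. Convolution with $G$ is an isometry from $L^2(\mathbb R)$ onto the space normed by $\|\cdot\|_s$. Hence

$$\mathcal F_\nu(s,L)=\{\langle U,\Phi_\nu\rangle:\|U\|\le L\}.$$

For Lebesgue measure the kernel of this feature is (3). Under (A1), each moment of $\|\Phi_\nu\|$ is bounded uniformly in $\nu$. The constant coordinate ensures that $\rho_1\ge1$.

The first lemma gives a bound of the correct order.

**Lemma 1** *Assume (A1) and $s\ne s^*$, and let $\vartheta=\max(\theta,\theta_0)$. For all $\nu$ and all $\varepsilon>0$,*

$$D(X,\varepsilon)\le C\varepsilon^{1-\theta_0},\qquad D(\Psi_\nu,\varepsilon)\le C\varepsilon^{1-\vartheta},\qquad D(\Psi_{\nu_d},\varepsilon)\le C(d\varepsilon)^{1-1/(2s)}.$$

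The next two lemmas give the exact contribution of a band of frequencies.

**Lemma 2** *Let $S,W\to\infty$, and let $B_W$ be self-adjoint operators on $L^2(\mathbb R^2)$ with kernels $SW\kappa_W\{t,y;S(t'-t),W(y'-y)\}$. Suppose that $\kappa_W\to\kappa$ in $L^2(\mathbb R^4)$, and that the Fourier transform $Q_0(t,y;\tau,\omega)$ of $\kappa$ in its last two arguments is real and even in $(\tau,\omega)$. Then*

$$(SW)^{-1}\operatorname{tr}(B_W-I)_+\to(2\pi)^{-2}\int(Q_0-1)_+.$$

For $W\ge1$ and $R>1$, put $S=W^{1/H}$ and $\Omega=\{W/R\le|\omega|\le RW\}$. Given a compact interval $J\subset(0,1)$, define $\kappa_W$ by

$$E\{\Psi^\Omega(t,y)\Psi^\Omega(t',y')\}\,1_J(t)1_J(t')=W^{1-2s}\kappa_W\{t,y;S(t'-t),W(y'-y)\}.\tag{9}$$

For $t\in[0,1]$, set

$$Q(t,x;\tau,\omega)=2\pi|\omega|^{-2s-1/H}p_t(x,-\tau/\omega^*).$$

We will repeatedly use that

$$\varepsilon=W^{-2s-1/H}\quad\text{implies}\quad SW=\varepsilon^{-\theta}\ \text{ and }\ W^{1-2s}=\varepsilon^{1-\theta}.\tag{10}$$

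**Lemma 3** *Under (A2) and (A3), for all $t,u$,*

$$\iint\kappa_W(t,y;u,w)^2\,dy\,dw\le C_{R,J}\min\{1,|u|^{-H(1+2\gamma)}\}.\tag{11}$$

*With $\varepsilon$ as in (10) and $W\to\infty$,*

$$\varepsilon^{\theta-1}D(\Psi^\Omega,\varepsilon)\to I_R:=(2\pi)^{-2}\int_{1/R\le|\omega|\le R}\min(Q,1)\,dt\,dx\,d\tau\,d\omega>0.\tag{12}$$

The last lemma converts eigenvalues into risks.

**Lemma 4** *Let $\Phi=\Phi_n$ be features with $\sup_nE\|\Phi_n\|^j<\infty$ for all $j$, and let $\mathcal R_n$ be the minimax risk over $\{\langle U,\Phi\rangle:\|U\|\le L\}$. Fix $\delta,q\in(0,1)$, put $c_\delta=(1+\delta)/(1-\delta)$, and let $n^{q-1}\le\varepsilon=\varepsilon(n)\le1$.*

*(a) If $\rho_1\ge1$, the estimator (6), computed with the kernel of $\Phi$, has maximal risk at most*

$$c_\delta\Big\{L^2\varepsilon+\frac{\sigma^2}n\sum_k\Big(1-\sqrt{\varepsilon/(c_\delta\rho_k)}\Big)_+^2\Big\}+o(n^{-1}).$$

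*(b) If finitely many numbers $V_k\in[0,n^{-q}]$ satisfy $\sum_kV_k\le(1-\delta)L^2$, then*

$$\mathcal R_n\ge\sum_k\frac{\sigma^2\rho_kV_k}{\sigma^2+n\rho_kV_k}-o(n^{-1}).$$

*(c) Suppose that $D(\Phi,y\varepsilon)\le Cy^qn\varepsilon^2$ for $0<y\le1$. If $\rho_1\ge1$, then $\mathcal R_n=O(\varepsilon)$. If $D(\Phi,\varepsilon)\ge cn\varepsilon^2$, then $\liminf\mathcal R_n/\varepsilon>0$.*

*(d) Let $\rho_1\ge1$, and let $\varepsilon_n$ be as in (7), with $0<A<\infty$. Suppose that $D(\Phi,y\varepsilon_n)\sim A(y\varepsilon_n)^{1-\theta}/(1-\theta)$ for each $y>0$. Then $\mathcal R_n$ satisfies (7), and so does the maximal risk of (6) whenever $\varepsilon\sim\varepsilon_n$.*

## 2. PROOFS

*Proof of Lemma 1.* Let $Z$ be a real or complex process with $C^r$ paths and

$$E|Z^{(r)}(t)-Z^{(r)}(t')|^2\le B^2|t-t'|^{2(\alpha-r)}.$$

We regard complex $L^2(\nu)$ as a real Hilbert space. Approximate $Z$ by its Taylor polynomials of degree $r$ on $m$ equal intervals. By Minkowski's inequality the mean squared error is at most $B^2m^{-2\alpha}$ at every $t$. Thus $D(Z,\varepsilon)\le2(r+1)m\varepsilon+B^2m^{-2\alpha}$, and optimizing over $m$ gives

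$$D(Z,\varepsilon)\le C(\varepsilon+\varepsilon^{1-\theta_0}B^{2\theta_0}).\tag{13}$$

Taking $Z=X$, and using (D1) for $\varepsilon>1$, proves the first assertion.

For $M=1,2,4,\dots$, let $E_M=\{M/2<1+\|X\|_{C^r}\le M\}$ and $\pi_M=P(E_M)$. We omit events of probability zero. By (A1), $\pi_M$ decreases faster than any power of $M$.

Given $f$, multiply $f(M\cdot)$ by a fixed smooth cutoff that equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$. The Fourier series of the product yields

$$f(x)=\sum_{l\in\mathbb Z}c_le^{ilx/M}\quad(|x|\le M),\qquad\sum_l\langle l\rangle^{2s}|c_l|^2\le CM^{2s}\|f\|_s^2.$$

Now $\sum_{j,j'}a_ja_{j'}k_s(x_j-x_{j'})=\sup_{\|f\|_s\le1}|\sum_ja_jf(x_j)|^2$. By the Cauchy–Schwarz inequality, the kernel

$$CM^{2s}\sum_l\langle l\rangle^{-2s}\cos\{l(x-x')/M\}-k_s(x-x')$$

is therefore nonnegative definite on $[-M,M]$. Consequently the kernel of $\Psi_\nu1_{E_M}$ is dominated by $c_M=CM^{2s}\pi_M^{1/2}$ times the sum of the kernels of

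$$Z_l(t)=\pi_M^{-1/4}\langle l\rangle^{-s}e^{ilX(t)/M}1_{E_M},\qquad l\in\mathbb Z.$$

We have $E\|Z_l\|^2\le\langle l\rangle^{-2s}$. Moreover, with $h=|t-t'|$,

$$|Z_l^{(r)}(t)-Z_l^{(r)}(t')|\le C\pi_M^{-1/4}\langle l\rangle^{\alpha/H-s}\{h^{\alpha-r}+|X^{(r)}(t)-X^{(r)}(t')|\}1_{E_M}.$$

For $r=0$ this is immediate, since $\alpha/H=1$. For $r\ge1$ it follows from the chain rule: on $E_M$ we have $\|X/M\|_{C^r}\le1$, and the increment of the exponential is at most $2(|l|h)^{\alpha-r}$. By (A1) and the Cauchy–Schwarz inequality, (13) applies to $Z_l$ with $B=C\langle l\rangle^{\alpha/H-s}$.

Let $\varepsilon\le1$ and define $W$ by (10). Using (13) for $|l|\le W$ and (D1) otherwise,

$$\sum_lD(Z_l,\varepsilon)\le C\Big\{\varepsilon W+\varepsilon^{1-\theta_0}\sum_{|l|\le W}\langle l\rangle^{(2\alpha/H-2s)\theta_0}+W^{1-2s}\Big\}.$$

The exponent in the sum equals $(\theta-\theta_0)(2s+1/H)-1$. The sum is thus $O(\varepsilon^{\theta_0-\theta})$ if $\theta>\theta_0$, and $O(1)$ if $\theta<\theta_0$. Hence $\sum_lD(Z_l,\varepsilon)\le C\varepsilon^{1-\vartheta}$, uniformly in $M$. By (D1) this also holds for $\varepsilon>1$.

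The second moment operators of the features $\Psi_\nu1_{E_M}$ add up to that of $\Psi_\nu$. So (D1)–(D3) give

$$D(\Psi_\nu,\varepsilon)\le\sum_Mc_M\sum_lD(Z_l,\varepsilon/c_M)\le C\varepsilon^{1-\vartheta}\sum_Mc_M^{\vartheta}\le C\varepsilon^{1-\vartheta}.$$

For $\nu=\nu_d$, each $Z_l$ takes values in a space of dimension $2d$. Then

$$\sum_lD(Z_l,\varepsilon)\le\sum_l\min(\langle l\rangle^{-2s},2d\varepsilon)\le C(d\varepsilon)^{1-1/(2s)},$$

and the same summation over $M$ proves the last assertion. $\square$

*Proof of Lemma 2.* For a self-adjoint Hilbert–Schmidt operator $B$, we have $\operatorname{tr}(B-I)_+=\max_\Pi\operatorname{tr}\Pi(B-I)$. The maximum is attained by a projection of rank at most $\|B\|_{HS}^2$. The Cauchy–Schwarz inequality gives

$$|\operatorname{tr}(B-I)_+-\operatorname{tr}(\tilde B-I)_+|\le(\|B\|_{HS}+\|\tilde B\|_{HS})\|B-\tilde B\|_{HS}.\tag{14}$$

In the same way, $\int(Q_0-1)_+$ is continuous in $Q_0\in L^2$.

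Approximate $\kappa$ in $L^2$ by $\tilde\kappa=\sum_j1_{\Delta_j}(t,y)g_j(u,w)$. Here the $\Delta_j$ are finitely many disjoint squares of side $\ell$, and the $g_j$ are real, even, smooth and compactly supported. Let $\tilde B_W$ act on each $L^2(\Delta_j)$ by periodic convolution with $SWg_j(S\cdot,W\cdot)$, and let it vanish elsewhere. Its eigenvalues on $L^2(\Delta_j)$ are $\hat g_j\{2\pi k/(\ell S),2\pi k'/(\ell W)\}$, $k,k'\in\mathbb Z$. Convergence of Riemann sums gives

$$(SW)^{-1}\operatorname{tr}(\tilde B_W-I)_+\to(2\pi)^{-2}\sum_j\ell^2\int(\hat g_j-1)_+.$$

The kernel of $\tilde B_W$ equals $SW\tilde\kappa\{t,y;S(t'-t),W(y'-y)\}$ unless $(t,y)$ lies within $C/\min(S,W)$ of the boundary of a square. This exceptional set has measure $o(1)$. On it, both kernels have squared $L^2$ norm $O(SW)$ in $(t',y')$. Hence

$$\limsup\,(SW)^{-1/2}\|B_W-\tilde B_W\|_{HS}\le\|\kappa-\tilde\kappa\|_{L^2}.$$

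Since $\|B_W\|_{HS}^2=SW\|\kappa_W\|_{L^2}^2$, the claim follows from (14) on letting $\tilde\kappa\to\kappa$. $\square$

*Proof of Lemma 3.* Write $G^\Omega(y)=W^{1-s}\psi(Wy)$, where $\psi$ has Fourier transform

$$b_W(\omega)=(W^{-2}+\omega^2)^{-s/2}\,1(1/R\le|\omega|\le R).$$

If $t$ and $t'=t+u/S$ lie in $J$, then

$$\kappa_W(t,y;u,w)=E\big[W\psi\{W(y-X(t))\}\,\psi\{W(y-X(t'))+w\}\big].$$

Take the $L^2$ Fourier transform in $(y,w)$, which commutes with the expectation. Since $W|t'-t|^H=|u|^H$, the result at $(a,\omega)$ is

$$b_W(\omega)\,b_W(\omega-a/W)\,\chi_{t,t'}(a,\omega|u|^H).\tag{15}$$

For $u=0$ the last factor is $Ee^{iaX(t)}$.

For each $\eta$, $\chi_{t,t'}(\cdot,\eta)$ is the Fourier transform of a function whose modulus is at most the density of $X(t)$. By (A2), the squared $L^2$ norm of (15) is therefore bounded. Substituting $\eta=\omega|u|^H$ shows that it is also at most

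$$R^{4s}|u|^{-H}\iint_{|\eta|\ge|u|^H/R}|\chi_{t,t'}|^2\le C_{R,J}|u|^{-H(1+2\gamma)}.$$

This proves (11).

Now fix $u\ne0$ and an interior point $t$ of $J$ at which (A3) holds. The functions (15) converge boundedly, for almost all $(a,\omega)$, to

$$|\omega|^{-2s}\,1(1/R\le|\omega|\le R)\,\hat p_t(a,u\omega^*).\tag{16}$$

By (A2), their squared norm over $|a|>M$ is at most $C_{R,J}|u|^{-H}M^{-2\gamma}$. So the convergence also holds in $L^2(da\,d\omega)$. The bound (11) is integrable in $u$, because $H(1+2\gamma)>1$. By dominated convergence in $(t,u)$, $\kappa_W$ converges in $L^2(\mathbb R^4)$ to the function $\kappa$ with partial transform (16) for $t\in J$, and zero otherwise.

Fourier inversion in $a$ and $u$ shows that the transform of $\kappa$ in $(u,w)$ is

$$Q_0=Q\cdot1(t\in J,\ 1/R\le|\omega|\le R).$$

This function is real and even in $(\tau,\omega)$.

Let $B_W$ be $\varepsilon^{-1}$ times the second moment operator of $\Psi^\Omega1_J$. By (9) and (10), Lemma 2 applies to $B_W$. Furthermore,

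$$(SW)^{-1}\operatorname{tr}B_W=\frac{|J|}{2\pi}\int b_W^2\to\frac{|J|}{2\pi}\int_{1/R\le|\omega|\le R}|\omega|^{-2s}d\omega=(2\pi)^{-2}\int Q_0,$$

where the last step substitutes $\tau=-v\omega^*$ and uses $\iint p_t=1$. Since $\min(z,1)=z-(z-1)_+$, we obtain

$$\varepsilon^{\theta-1}D(\Psi^\Omega1_J,\varepsilon)\to(2\pi)^{-2}\int\min(Q_0,1).$$

Finally, (D1)–(D3) give $0\le D(\Psi^\Omega,\varepsilon)-D(\Psi^\Omega1_J,\varepsilon)\le C_R(1-|J|)\varepsilon^{1-\theta}$. Letting $J$ increase to $(0,1)$ proves (12). $\square$

*Proof of Lemma 4.* (a) Let $T=E(\Phi\otimes\Phi)$, and let $\hat T$ be its empirical version. Then $\hat T$ has eigenvalues $\hat\rho_k$ and eigenvectors $\hat\varphi_k$ with $\hat\zeta_k=\langle\Phi,\hat\varphi_k\rangle$. The estimator is $\langle\hat U,\Phi\rangle$, where $\hat U=\sum_k\hat w_k\hat b_k\hat\varphi_k$ and $\hat w_k$ are the weights in (6).

Given the curves, $\hat b_k$ has mean $\langle U,\hat\varphi_k\rangle$ and variance $\sigma^2/(n\hat\rho_k)$. Also $\hat\rho_k(1-\hat w_k)^2\le\varepsilon$, and $\hat w_k=0$ when $\hat\rho_k\le\varepsilon$. With $\Delta=\hat U-U$ and $E_X$ denoting expectation given the curves, it follows that

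$$\max\{E_X\langle\Delta,\hat T\Delta\rangle,\ \varepsilon E_X\|\Delta\|^2\}\le L^2\varepsilon+\frac{\sigma^2}n\sum_k\hat w_k^2.\tag{17}$$

We claim that, outside an event of probability $O(n^{-3})$,

$$-\delta(T+\varepsilon I)\preceq\hat T-T\preceq\delta(T+\varepsilon I).\tag{18}$$

We use the following Bernstein inequality (Tropp, 2015, Theorem 7.3.1; see Minsker, 2017, for Hilbert spaces). If independent centered self-adjoint Hilbert–Schmidt operators satisfy $\|O_i\|\le\ell$ and $\sum_iEO_i^2\preceq\Lambda$, then for $x\ge\|\Lambda\|^{1/2}+\ell/3$,

$$\Pr\Big(\Big\|\sum_iO_i\Big\|>x\Big)\le C\,\frac{\operatorname{tr}\Lambda}{\|\Lambda\|}\exp\Big(-\frac{x^2/2}{\|\Lambda\|+\ell x/3}\Big).$$

Put $\Xi_i=(T+\varepsilon I)^{-1/2}\Phi(X_i)1\{\|\Phi(X_i)\|^2\le n^{q/2}\}$ and $\Gamma=E(\Xi_i\otimes\Xi_i)$. By the moment condition, the probability that any observation is truncated is $O(n^{-3})$, and $\|\Gamma-T(T+\varepsilon I)^{-1}\|\to0$. We have $\|\Xi_i\|^2\le n^{1-q/2}$ and, for large $n$, $1/3\le\|\Gamma\|\le1$. Apply the inequality to $O_i=(\Xi_i\otimes\Xi_i-\Gamma)/n$, with $\ell=n^{-q/2}$, $\Lambda=\ell\Gamma$ and $x=\delta/2$. The resulting bound $Cn\exp(-cn^{q/2})$ proves the claim.

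The loss is $\langle\Delta,T\Delta\rangle$. On the event (18), $T\preceq(\hat T+\delta\varepsilon I)/(1-\delta)$ and $\hat\rho_k\le(1+\delta)\rho_k+\delta\varepsilon$. In particular, $\hat\rho_k>\varepsilon$ implies $\hat\rho_k\le c_\delta\rho_k$. Together with (17), this gives the stated bound on that event. On its complement, (17) bounds the conditional risk by $\rho_1(L^2+\sigma^2/\varepsilon)=O(n)$, which contributes $O(n^{-2})$.

(b) Discard the indices with $\rho_kV_k=0$. Give $U$ independent $N(0,V_k)$ coordinates along the eigenvectors $\varphi_k$ of $T$. The functions $\rho_k^{-1/2}\langle\Phi,\varphi_k\rangle$ are orthonormal in $L^2(P)$, so their design matrix $\mathbf Z$ satisfies $E\mathbf Z^T\mathbf Z=nI$. The Bayes risk is

$$E\operatorname{tr}\big[\operatorname{diag}\{(\rho_kV_k)^{-1}\}+\mathbf Z^T\mathbf Z/\sigma^2\big]^{-1}.$$

By Jensen's inequality it is at least the sum in (b).

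Projecting an estimator onto the class, which is closed and convex, does not increase its maximal risk. After projection, its loss at any $U$ is at most $\rho_1(L+\|U\|)^2$. The Bayes risk is therefore at most $\mathcal R_n+\rho_1E[(L+\|U\|)^21\{\|U\|>L\}]$. With $z=n^{q/2}$,

$$\Pr(\|U\|>L)\le e^{-zL^2}\prod_k(1-2zV_k)^{-1/2}\le\exp[-z\{\delta-o(1)\}L^2].$$

Since $E\|U\|^4\le3L^4$, the Cauchy–Schwarz inequality shows that the remainder is $o(n^{-1})$.

(c) With $\delta=1/2$, the sum in (a) is at most $N(\Phi,\varepsilon/3)\le3D(\Phi,\varepsilon)/\varepsilon\le Cn\varepsilon$. This proves the upper bound. For the lower bound, concavity gives, for a small fixed $y$,

$$N(\Phi,y\varepsilon)\ge\{D(\Phi,\varepsilon)-D(\Phi,y\varepsilon)\}/\varepsilon\ge cn\varepsilon/2.$$

Let $N_0=\lceil cn\varepsilon/2\rceil$. Apply (b), with $q/2$ in place of $q$, to $V_k=L^2/(2N_0)$, $k\le N_0$. The numbers $n\rho_kV_k$ are bounded away from zero, so the sum is at least a constant times $N_0/n\asymp\varepsilon$.

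(d) When concave functions converge to a differentiable limit, their right derivatives converge. Hence $\varepsilon_n^\theta N(\Phi,y\varepsilon_n)\to Ay^{-\theta}$ for each $y>0$. Put $z_k=(\varepsilon_n/\rho_k)^{1/2}$. The measures $\varepsilon_n^\theta\sum_{z_k<1}\delta_{z_k}$ then converge weakly on $[0,1]$ to $2\theta Az^{2\theta-1}dz$. Integrating and inserting the definition of $\varepsilon_n$, we find that

$$\frac{\sigma^2}{nL^2\varepsilon_n}\sum_{z_k<1}\Big((1-z_k)^2,\ z_k(1-z_k),\ 1-z_k\Big)\to\Big(\frac1\theta,\ 1,\ \frac{1+\theta}\theta\Big).\tag{19}$$

If $z_k$ is defined with $y\varepsilon_n$ in place of $\varepsilon_n$, these limits are multiplied by $y^{-\theta}$. Part (a) and the first limit, followed by $\delta\to0$, give the upper bound in (7).

For the lower bound, let $\delta<1/2$ and take $V_k=(1-2\delta)\sigma^2z_k(1-z_k)/(n\varepsilon_n)$ for $z_k<1$. These are eventually admissible in (b) for small $q$, by the second limit in (19). The $k$th term in (b) is at least $(1-2\delta)\sigma^2(1-z_k)/n$. The third limit and $\delta\to0$ finish the proof. $\square$

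*Proof of Theorem 1.* Define $W$ from $\varepsilon$ by (10), and suppose that $W\ge R$. Split the frequencies into $\Omega_-=\{|\omega|<W/R\}$, the band $\Omega$, and $\Omega_+=\{|\omega|>RW\}$. For any $\nu$, (D1) gives

$$D(\Psi_\nu^{\Omega_+},\varepsilon)\le C(RW)^{1-2s}=CR^{1-2s}\varepsilon^{1-\theta}.$$

Fix $s'\in(s,s^*)$, with corresponding exponent $\theta'$, and let $M=(2W^2/R^2)^{s'-s}$. On $\Omega_-$ we have $\langle\omega\rangle^{-2s}\le M\langle\omega\rangle^{-2s'}$. Apply (D1), (D2) and Lemma 1 with smoothness $s'$. Since $(2s'+1/H)\theta'=1+1/H$, this gives

$$D(\Psi_\nu^{\Omega_-},\varepsilon)\le C\varepsilon(M/\varepsilon)^{\theta'}\le CR^{-2(s'-s)\theta'}\varepsilon^{1-\theta}.$$

The coordinates $(1,X)$ contribute at most $C\varepsilon^{1-\theta_0}$. By (D2) and (D3), uniformly in $\nu$ and with constants independent of $R$,

$$0\le\varepsilon^{\theta-1}\{D(\Phi_\nu,\varepsilon)-D(\Psi_\nu^\Omega,\varepsilon)\}\le C(R^{-c}+\varepsilon^{\theta-\theta_0}).\tag{20}$$

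For Lebesgue measure, let $\varepsilon\to0$ and then $R\to\infty$. By (12) and (20), $\varepsilon^{\theta-1}D(\Phi,\varepsilon)\to(2\pi)^{-2}\int\min(Q,1)$. This limit is finite by Lemma 1.

To evaluate it, substitute $\tau=-v\omega^*$, so that $d\tau=|\omega|^{1/H}dv$. The set $\{Q>z\}$ becomes $\{|\omega|^{2s+1/H}<2\pi p_t(x,v)/z\}$. Integrating over $\omega$,

$$(2\pi)^{-2}\operatorname{Vol}\{Q>z\}=(2\pi)^{-2}\frac{2H}{1+H}\int_0^1\!\!\iint\{2\pi p_t(x,v)/z\}^\theta\,dx\,dv\,dt=Az^{-\theta}.$$

Integration over $0<z<1$ shows that $0<A<\infty$ and

$$D(\Phi,\varepsilon)\sim\frac A{1-\theta}\,\varepsilon^{1-\theta}.\tag{21}$$

By concavity $N(\Phi,\varepsilon)\sim A\varepsilon^{-\theta}$, which is equivalent to the assertion. $\square$

*Proof of Theorem 2.* Formula (7) and the optimality of $\hat F_{s,\varepsilon_n}$ follow from (21) and Lemma 4(d).

For functional responses, the proof of Lemma 4(a) applies with squared norms. In part (b), expand the response in the eigenfunctions of the noise covariance, with eigenvalues $\sigma_m^2$. In the $m$th coordinate use the prior variances $V_k\sigma_m^2/\sigma^2$. Since $\sum_m\sigma_m^2=\sigma^2$, the lower bound is unchanged, and so is part (d).

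It remains to treat $\hat F^{\rm ad}$. Let $s_n$ be the largest grid value not exceeding $s$, and let $\Phi_n$ be the corresponding feature. Then $\mathcal F(s,L)\subset\mathcal F(s_n,L)$. For fixed $M$,

$$\langle\omega\rangle^{-2s_n}\le\{1+o(1)\}\langle\omega\rangle^{-2s}\quad\text{uniformly on }|\omega|\le n^M.$$

If $M$ is large, the remaining frequencies contribute trace $O(n^{-2})$. By (D1)–(D3),

$$D(\Phi,\varepsilon)\le D(\Phi_n,\varepsilon)\le\{1+o(1)\}D(\Phi,\varepsilon)+O(n^{-2}).$$

The training sample has size $\sim n$, and the grid contains thresholds $\sim\varepsilon_n$. By Lemma 4(d), one deterministic sequence of candidates therefore attains (7) before truncation.

We use Theorem 7.1 of Györfi et al. (2002). Suppose that the response and $N_0$ candidate functions are bounded by $B$, and that a candidate is selected by least squares on $n_2$ independent observations. Its expected squared $L^2$ error is then at most $1+\delta$ times the smallest candidate error, plus $C_\delta B^2(1+\log N_0)/n_2$.

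Apply this conditionally on the training sample, with $B=n^{1/(4\bar s+6)}$. Let $\tilde F$ be the regression function of the truncated response. All moments of $Y$ are bounded uniformly over $\mathcal F(s,L)$, so $\|\tilde F-F\|^2_{L^2(P)}=O(n^{-2})$. Truncating a candidate does not increase its distance from $\tilde F$. The remainder term is $O\{n^{-1+1/(2\bar s+3)}\log^2n\}$. This is $o(\varepsilon_n)$, because $\theta/(1+\theta)\ge2/(2s+3)$. Letting $\delta\to0$ completes the proof. $\square$

*Proof of Theorem 3.* Put

$$m=\min(d,d_n),\qquad W=(n/m^2)^{1/(2s+1)},\qquad\varepsilon=W^{-2s}/m=mW/n.$$

Then $\varepsilon$ is the right side of (8), $n\varepsilon^2=W^{1-2s}$, and $S=W^{1/H}\ge m$. We verify the conditions of Lemma 4(c).

If $d\ge d_n$, then $n\varepsilon^2=\varepsilon^{1-\theta}$, and Lemma 1 gives $D(\Phi_{\nu_d},y\varepsilon)\le Cy^{1-\theta}n\varepsilon^2$ for $y\le1$. If $d<d_n$, it gives

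$$D(\Phi_{\nu_d},y\varepsilon)\le(d+1)y\varepsilon+C(dy\varepsilon)^{1-1/(2s)}\le Cy^{1-1/(2s)}n\varepsilon^2.$$

For the lower bound take $R=2$ and $J=[1/4,3/4]$, and let $T$ be the second moment operator of $\Psi_{\nu_d}^\Omega1_J$. Since $\nu_d(J)\ge c$, we have $\operatorname{tr}T\ge cW^{1-2s}=cn\varepsilon^2$. By (9) and (11),

$$\|T\|_{HS}^2\le\frac{CW^{1-4s}}{d^2}\sum_{j,l=1}^d\min\big\{1,|S(t_j-t_l)|^{-H(1+2\gamma)}\big\}\le CW^{1-4s}\Big(\frac1d+\frac1S\Big)\le Cn\varepsilon^3.$$

The inequality $\min(\rho,M\varepsilon)\ge\rho-\rho^2/(M\varepsilon)$ and (D2) now give $D(\Phi_{\nu_d},M\varepsilon)\ge(c-C/M)n\varepsilon^2$. Fix $M$ large. By concavity, $D(\Phi_{\nu_d},\varepsilon)\ge D(\Phi_{\nu_d},M\varepsilon)/M\ge cn\varepsilon^2$. This proves (8).

Suppose next that $d/d_n\to\infty$. Fix $y>0$, let $\varepsilon=y\varepsilon_n$, and define $W$ by (10), so that $S\asymp d_n$. Identify $L^2(\nu_d)$ with the step functions on $d$ equal intervals. For fixed $R$, Plancherel's identity and (A1) give

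$$E\|\Psi_{\nu_d}^\Omega-\Psi^\Omega\|^2\le Cd^{-2H}\int_\Omega\omega^2\langle\omega\rangle^{-2s}d\omega\le C_R(S/d)^{2H}\varepsilon^{1-\theta}=o(\varepsilon^{1-\theta}).$$

By (D4), (12) holds for $\Psi_{\nu_d}^\Omega$ as well. Since (20) is uniform in $\nu$, (21) holds for $\Phi_{\nu_d}$ at $\varepsilon=y\varepsilon_n$. Lemma 4(d) yields (7). $\square$

*Proof of Theorem 4.* (a) The class is contained in $\mathcal F(s,CL)$, so the upper bound follows from Theorem 2.

For the lower bound, let $\varepsilon=n^{-1/(1+\theta)}$, define $W$ by (10), and take $R=2$. By (12), $D(\Psi^\Omega,\varepsilon)\ge cn\varepsilon^2$ for large $n$. Let $\Pi$ project, in the time variable, onto the functions $\cos\pi kt$ with $0\le k\le MW$. Since $E\int X'^2<\infty$,

$$E\|(I-\Pi)\Psi^\Omega\|^2\le(MW)^{-2}E\|\partial_t\Psi^\Omega\|^2\le CM^{-2}n\varepsilon^2.$$

For a large fixed $M$, (D4) gives $D(\Pi\Psi^\Omega,\varepsilon)\ge cn\varepsilon^2$. By (D2) and Lemma 1, also $D(\Pi\Psi^\Omega,y\varepsilon)\le Cy^{1-\theta}n\varepsilon^2$.

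Now $\langle U,\Pi\Psi^\Omega\rangle=\int f\{t,X(t)\}dt$, where $f(t,\cdot)=G^\Omega*(\Pi U)(t,\cdot)$. This function has $L^2$ norm at most $CW^{-s}\|U\|$, and its frequencies in both variables are $O(W)$. Its derivatives of total order at most $s$ therefore have norm at most $C\|U\|$. So the class contains $\{\langle U,\Pi\Psi^\Omega\rangle:\|U\|\le cL\}$, and Lemma 4(c) gives the lower bound.

(b) Let $\varepsilon=n^{-1/(1+\theta_0)}=n^{-(2\alpha+1)/(2\alpha+2)}$, so that $n\varepsilon^2=\varepsilon^{1-\theta_0}$. By Lemma 1, $D(X,y\varepsilon)\le D(\Phi,y\varepsilon)\le Cy^{1-\theta_0}n\varepsilon^2$ for $y\le1$. The second moment operator of $X$ dominates its covariance operator, so

$$D(X,\varepsilon)\ge\sum_k\min(\lambda_k,\varepsilon)\ge cn\varepsilon^2.$$

Lemma 4(c) gives the upper bound for $\mathcal F(s,L)$ and the lower bound for the linear submodel. Since the first class contains the second, both risks are of order $\varepsilon$. $\square$
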